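# Learning on points, lines, and planes with rigid-motion symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Points, lines, planes and rigid-body velocities are basic data types in robotics and computer vision. Models that process them should be equivariant under the group $SE(3)$ of rigid motions. This group is not reductive, so the usual descriptions of equivariant functions do not cover it. We describe all $SE(3)$-equivariant polynomial maps between these objects, for any number of inputs. For twists, which include lines, we show that five kinds of invariants generate all the others. We then determine exactly which equivariant polynomials can be computed with the geometric product and the join, the bilinear operations of the Geometric Algebra Transformer. All of them can be computed if one input is a normalized point, and one additional operation suffices in general. Finally, we prove the conformal case of a conjecture of de Haan, Cohen and Brehmer.

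## 1 Introduction

Geometric data often consist of more than a point cloud. A camera observes rays, a mesh has faces, and a robot is described by the twists of its joints and the wrenches acting on its links. Inertias, stiffnesses and pose covariances are tensors built from twists and wrenches. A change of reference frame acts linearly on all these objects, and a learned function should commute with that action.

To design such a model, one would like a short list of operations that produces every equivariant polynomial. For point clouds, one subtracts a base point and applies the invariant theory of the orthogonal group (Villar et al., 2021). Lines and planes supply no base point that depends polynomially on the input, so the translations have to be treated directly.

The resulting problem appears in two literatures. In machine learning, de Haan, Cohen and Brehmer (2024) asked whether the operations of geometric algebra transformers produce all equivariant multilinear maps. They conjectured a positive answer and checked it numerically for up to four inputs. In kinematics, Daher and Donelan (2015) and Crook and Donelan (2020) asked for the polynomial invariants of an arbitrary number of twists.

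**Our contributions.** We answer the kinematic question, and we answer the machine learning question for both algebras on which translations act.

- Theorem 1 lists generators for the invariants of any number of twists. It yields an explicit parameterization of all equivariant polynomial maps from twists to twists (Corollary 1).
- Theorem 2, our main result, describes all equivariant polynomial maps of points, twists and planes. They form the direct sum of the maps computed by products and joins and an explicit space of determinantal maps. The second summand is unnecessary when the input contains a normalized point (Corollary 2).
- Theorem 3 proves the conjecture for the conformal algebra. It also applies to Euclidean and Poincaré groups of any dimension when the inputs are vectors and bivectors.

A reader who wants a formula to implement can go directly to Corollary 1. The proofs are in the appendices.

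**Related work.** Gregory et al. (2026) parameterize equivariant tensor polynomials for orthogonal, Lorentz and symplectic groups by contractions with isotropic tensors. We use their statement for indefinite orthogonal groups in Appendix D. Batatia et al. (2023) construct networks for reductive groups, and Lin et al. (2024) construct networks on semisimple Lie algebras. None of these settings includes the adjoint action of $SE(3)$. Networks based on Clifford algebras were developed by Ruhe et al. (2023) and Brehmer et al. (2023). The latter classify the $E(3)$-equivariant linear maps of the projective algebra and add the join as a layer.

The invariants of two twists were determined by Panyushev (2007). Crook and Donelan (2020) conjectured a list for three. Since $SE(3)$ is the first jet group of $SO(3)$, that case follows from a theorem of Linshaw, Schwarz and Song (2015), and we do not claim it as new. Their theorem applies when the classical quotient is smooth or a complete intersection. This fails from four twists on.

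Several of our tools are classical. Reducing Euclidean invariants to projective ones by adjoining fixed tensors goes back to Study and Weitzenböck, and its modern form is the transfer principle (Grosshans, 1997). Lemma 1 is an instance. Computing with twists over the dual numbers is Study's principle of transference. The operator in Lemma 2 is a Jucys–Murphy operator. We use it to break an arbitrary tensor contraction into products that stay inside the 16-dimensional algebra.

## 2 Definitions

**Definition 1 (Projective algebra).** Let $V=\mathbb R^4$ have basis $e_0,e_1,e_2,e_3$ and bilinear form $q=\operatorname{diag}(0,1,1,1)$. The *projective algebra* $\mathcal G$ is the Clifford algebra of $q$, identified as a vector space with $\Lambda V$. Its multiplication is the *geometric product*. We write $x_{(k)}$ for the grade $k$ part of $x$, and set $I=e_{0123}$.

A rigid motion $(R,t)$ fixes $e_0$ and sends $n\in\operatorname{span}(e_1,e_2,e_3)$ to $Rn-(t\cdot Rn)e_0$. This identifies $SE(3)$ with
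$$H=\{g\in SL(V): ge_0=e_0,\ g\text{ preserves }q\},$$
which acts on $\mathcal G$ by algebra automorphisms. A map $f$ is *equivariant* if $f(gx_1,\dots,gx_n)=gf(x_1,\dots,x_n)$ for all $g\in H$.

Elements $a\in V$ represent planes, and elements $p\in\Lambda^3V$ represent weighted points. The wedge product of elements of grades $j$ and $k$ is $(xy)_{(j+k)}$.

**Definition 2 (Pairing and join).** Let $\langle x,y\rangle$ be the coefficient of $I$ in $x\wedge y$. This pairing identifies $\Lambda^kV$ with $\Lambda^{4-k}V^*$. The *join* $x\vee y$ is the wedge product of $\Lambda V^*$ under this identification. A point $p$ is *normalized* if $\langle e_0,p\rangle=1$.

For complementary grades, $x\vee y=\pm\langle x,y\rangle$. Here and below, unspecified signs depend only on grades.

**Definition 3 (Twists).** A *twist* is an element of $\mathfrak t=\Lambda^2V$, written
$$B=(\omega,v)=\omega_1e_{23}+\omega_2e_{31}+\omega_3e_{12}+v_1e_{01}+v_2e_{02}+v_3e_{03}.$$

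Twists transform by the adjoint action $(\omega,v)\mapsto(R\omega,\ Rv+t\times R\omega)$. Lines are represented by twists with $\omega\cdot v=0$. We use five invariant multilinear forms:
$$
\begin{aligned}
\kappa(B,B')&=\omega\cdot\omega',\\
\langle B,B'\rangle&=\omega\cdot v'+v\cdot\omega',\\
\psi(B,B',B'')&=\det(\omega,\omega',\omega''),\\
\phi(B,B',B'')&=\det(v,\omega',\omega'')+\det(\omega,v',\omega'')+\det(\omega,\omega',v''),\\
\Delta(B_1,\dots,B_6)&=\det\begin{pmatrix}\omega_1&\cdots&\omega_6\\ v_1&\cdots&v_6\end{pmatrix},\qquad B_i=(\omega_i,v_i).
\end{aligned}\tag{1}
$$
The second is the *Klein form*. We also use three equivariant operations:
$$\varepsilon B=(0,\omega),\qquad B\times B'=(\omega\times\omega',\ \omega\times v'+v\times\omega'),$$
and the *reciprocal twist* $\rho(B_1,\dots,B_5)$, defined by
$$\langle\rho(B_1,\dots,B_5),B\rangle=\Delta(B_1,\dots,B_5,B).$$

**Definition 4 (Projective networks).** A *projective network* is a map $\mathcal G^n\to\mathcal G$ obtained from the inputs and the constants $1,e_0,I$ by finitely many linear combinations, grade projections, geometric products and joins.

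These are the operations in the conjecture of de Haan et al. (2024). Every projective network is an equivariant polynomial map.

## 3 $SE(3)$-equivariant polynomial functions

We begin with twists. The first theorem says that the list (1) is complete, and that the large determinant only needs to be multiplied by Klein forms.

**Theorem 1.** Every $SE(3)$-invariant multilinear form on $\mathfrak t^r$ is a linear combination of forms of two types:

1. products of $\kappa$, $\langle\cdot,\cdot\rangle$, $\psi$ and $\phi$;
2. products of one factor $\Delta$ with Klein forms.

In each product the factors have disjoint sets of arguments. Consequently, for every $n$, the forms (1) evaluated on $B_1,\dots,B_n$ generate the ring of invariant polynomials on $\mathfrak t^n$.

The proof is in Appendix B. For twist-valued functions it gives a linear combination of fixed features with invariant coefficients.

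**Corollary 1.** A polynomial map $f:\mathfrak t^n\to\mathfrak t$ is $SE(3)$-equivariant if and only if it can be written as
$$
f=\sum_i(\alpha_i+\beta_i\varepsilon)B_i+\sum_{i<j}(\alpha_{ij}+\beta_{ij}\varepsilon)(B_i\times B_j)+\sum_{i_1<\dots<i_5}\zeta_{i_1\dots i_5}\,\rho(B_{i_1},\dots,B_{i_5}),
$$
where the coefficients are polynomials in the invariants (1).

**Remark 1.** Replacing the coefficients by neural networks preserves equivariance. The theorem also covers tensor inputs and outputs, such as inertias. Indeed, the Klein form identifies $\mathfrak t$ with its dual, and polarization turns a homogeneous equivariant polynomial between tensor powers of $\mathfrak t$ into an invariant multilinear form.

**Example 1.** There are no nonzero linear invariants. Every equivariant map of two twists of degree at most two therefore has the form
$$(\alpha_1+\beta_1\varepsilon)B_1+(\alpha_2+\beta_2\varepsilon)B_2+(\alpha_{12}+\beta_{12}\varepsilon)(B_1\times B_2)$$
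with six constant coefficients.

We now allow all grades. Write the even part of the input $x_i$ as $s_i+B_i+s_i'I$.

**Definition 5 (Determinantal maps).** A map $\mathcal G^n\to\mathcal G$ is *determinantal* if it is a linear combination of
$$\Delta(B_{i_1},\dots,B_{i_6}),\qquad \Delta(B_{i_1},\dots,B_{i_6})\,I,\qquad\rho(B_{i_1},\dots,B_{i_5}),$$
with coefficients that are polynomials in the $s_i$, $s_i'$ and $\langle B_i,B_j\rangle$.

These maps ignore points and planes and do not involve the Euclidean metric. The next theorem says that products and joins supply everything else.

**Theorem 2.** Every $SE(3)$-equivariant polynomial map $f:\mathcal G^n\to\mathcal G$ has a unique decomposition
$$f=f_0+f_1,$$
where $f_0$ is a projective network and $f_1$ is determinantal. In particular, projective networks with the additional operation $\rho$ compute all equivariant polynomial maps.

Thus the projective case of the conjecture holds precisely modulo determinantal maps. In several common situations no correction is needed.

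**Corollary 2.** Let $f:\mathcal G^n\to\mathcal G$ be an equivariant polynomial map.

1. If $n\le4$, then $f$ is a projective network, whatever its degree.
2. If the even part of $f$ vanishes whenever all inputs are even, then $f$ is a projective network. This covers every multilinear map between fixed grades that has a point or a plane as an input or as its output.
3. On the set of inputs for which $(x_1)_{(3)}$ is a normalized point, $f$ agrees with a projective network.

Both results are proved in Appendix C. By the first item, allowing arbitrary equivariant linear layers in Definition 4 would not enlarge the class of networks.

## 4 Generalization to the conformal algebra

Let $W$ be a real quadratic space of signature $(d_1+1,d_2+1)$ and dimension $N\ge3$, and fix a nonzero null vector $u$. Its stabilizer $G\subset O(W)$ is the group $O(d_1,d_2)\ltimes\mathbb R^{d_1+d_2}$. This family includes the Euclidean and Poincaré groups. Let $G^+$ be the subgroup of determinant one, and let $J$ be a unit pseudoscalar of the Clifford algebra $\mathrm{Cl}(W)$.

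A *conformal network* is obtained from the inputs and the constants $1,u$ by linear combinations, grade projections and geometric products.

**Theorem 3.** Let $f:\prod_i\Lambda^{k_i}W\to\mathrm{Cl}(W)$ be a polynomial map, where each $k_i$ is at most $2$ or at least $N-2$.

1. If $f$ is $G$-equivariant, then it is a conformal network.
2. If $f$ is $G^+$-equivariant, then it is a conformal network with the additional constant $J$.

For three-dimensional Euclidean space we have $N=5$, so every grade satisfies the hypothesis. This proves the conjecture of de Haan et al. for the conformal algebra, for both $E(3)$ and $SE(3)$. The proof is in Appendix D.

## 5 Discussion

We have described the equivariant polynomials of any number of points, twists and planes under rigid motions. Hidden features of higher tensor order are never needed to represent them. The conformal algebra is complete as it stands, and the projective algebra is complete once it has either a normalized point or the reciprocal twist.

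These are statements about exact representation of polynomials. They do not bound the size of the smallest network, and they do not address training or arbitrary continuous functions. Our treatment of twists uses the covering $SL_4\to SO_6$, so projective algebras of higher dimension would need another argument.

## A Basic facts

**Reductions.** Split the inputs and the output of an equivariant polynomial into grades. Its multihomogeneous components are equivariant, and so are their full polarizations. Each component is recovered from its polarization by repeating arguments. Pairing the output with one more argument turns an equivariant multilinear map into an invariant multilinear form.

In Appendices B and C we complexify all spaces and allow complex linear combinations of real networks. Taking real parts gives the real statements. The group $H$ is Zariski dense in $SO_3(\mathbb C)\ltimes\mathbb C^3$, so the two groups have the same fixed vectors.

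**Representation theory.** Write $S_\lambda E$ for the irreducible polynomial $GL(E)$-module with partition $\lambda$. We use the following standard results (Weyl, 1946; Fulton and Harris, 1991; Goodman and Wallach, 2009).

- **(F1)** The $O_m$-invariant multilinear forms on $\mathbb C^m$ are spanned by products of inner products. For $SO_m$, one also allows a single determinant factor. A product of two determinants is a multiple of a determinant of inner products.
- **(F2)** The $SO_3$-fixed subspace of $S_\mu\mathbb C^3$ is a line if $\mu_1\equiv\mu_2\equiv\mu_3\pmod2$, and is zero otherwise.
- **(F3)** In an irreducible module, the vectors fixed by the unipotent radical of a standard parabolic subgroup form the irreducible module of the Levi subgroup with the same highest weight.
- **(F4)** For nonzero $x\in S_\lambda E$ and $y\in S_\mu E$, the projection of $x\otimes y$ to $S_{\lambda+\mu}E$ is nonzero. This projection is the *Cartan product*.
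- **(F5)** The module $E\otimes S_\mu E$ is the multiplicity-free sum of the modules obtained by adding one box to $\mu$. Let $E_{ab}$ be the matrix units of $\mathfrak{gl}(E)$. The operator $\sum_{a,b}E_{ab}\otimes E_{ba}$ acts on each summand by the *content* of the added box, which is its column index minus its row index.
- **(F6)** The action on $\mathfrak t$ maps $SL_4$ onto the special orthogonal group of the Klein form. As $SL_4$-modules,
$$\Lambda^3\mathfrak t^*\cong\operatorname{Sym}^2V\oplus\operatorname{Sym}^2V^*,\qquad \operatorname{Sym}^2\mathfrak t\cong\mathbb C\oplus S_{(2,2)}V.$$

**Identities.** Direct multiplication of basis elements gives
$$\varepsilon B=-IB,\qquad B\times B'=-\tfrac12(BB'-B'B),\qquad \langle a',aI\rangle=q(a,a').\tag{2}$$
The definitions also give
$$\kappa(B,B')=\langle\varepsilon B,B'\rangle,\quad \phi(B,B',B'')=\langle B\times B',B''\rangle,\quad \psi(B,B',B'')=\langle\varepsilon(B\times B'),B''\rangle.\tag{3}$$

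## B Proof of Theorem 1

We first express every $H$-invariant form as an $SL_4$-invariant form with extra arguments $e_0$ and $q$. For twists, the resulting contractions can be evaluated over the dual numbers. The first step rests on the following lemma, whose proof closes this section.

**Lemma 1.** The $H$-fixed subspace of $S_\lambda V$ is zero unless $\lambda_2\equiv\lambda_3\equiv\lambda_4\pmod2$. In that case it is a line. It is spanned by the image of $e_0^{\otimes c}\otimes q^{\otimes k}$ under an $SL_4$-equivariant linear map, where $c=\lambda_1-\lambda_2$ and $k\ge0$.

Call a nonzero $H$-invariant multilinear form *pure* if it lies in an irreducible $SL_4$-submodule of the space of forms. Every $H$-invariant form is a sum of pure ones. By Lemma 1, a pure form of type $\lambda$ can be written as
$$F(x_1,\dots,x_r)=\widehat F(x_1,\dots,x_r,\underbrace{e_0,\dots,e_0}_{c},\underbrace{q,\dots,q}_{k}),\qquad c=\lambda_1-\lambda_2,\tag{4}$$
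where $\widehat F$ is multilinear and $SL_4$-invariant. We call its last $c+k$ arguments *auxiliary*.

*Proof of Theorem 1.* Let $F$ be a pure form on $\mathfrak t^r$, written as in (4). The element $-\mathrm{id}\in SL_4$ fixes twists and $q$, so $c$ is even. Group the copies of $e_0$ into pairs $e_0\otimes e_0\in\operatorname{Sym}^2V$.

By (F6), we can regard $e_0\otimes e_0$ and $q$ as $H$-fixed alternating 3-forms on $\mathfrak t$. By Lemma 1, the space of $H$-fixed alternating 3-forms has dimension two, so it is spanned by $\phi$ and $\psi$. Extend $\widehat F$ to arbitrary 3-tensors by composing with equivariant projections. Then (F1) for $SO_6$ expresses $F$ as a linear combination of complete contractions, through the Klein form, of:

- the inputs;
- copies of $\phi$ and $\psi$;
- at most one volume tensor $\Delta$.

A contraction without any 3-form is already of type 1 or 2.

Suppose that a contraction contains both $\Delta$ and a 3-form $\theta$. The Hodge star is an $H$-equivariant bijection of $\Lambda^3\mathfrak t^*$, so it preserves $\operatorname{span}(\phi,\psi)$. Hence $\theta$ is the contraction of a second volume tensor with an element of that span. By (F1), the two volume tensors can be replaced by Klein forms. It remains to evaluate contractions without $\Delta$, and we may treat each connected component separately.

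Let $D=\mathbb C[\varepsilon]/(\varepsilon^2)$ and $\tau(\alpha+\beta\varepsilon)=\beta$. Identify $\mathfrak t$ with $\mathbb C^3\otimes D$ by $B=\omega+\varepsilon v$. The dot and triple products over $D$ are
$$B\cdot B'=\kappa(B,B')+\varepsilon\langle B,B'\rangle,\qquad \det(B,B',B'')=(\psi+\varepsilon\phi)(B,B',B'').\tag{5}$$
Thus the Klein form, $\phi$ and $\psi$ are tensor products of an $SO_3$-invariant form on $\mathbb C^3$ with the forms $\tau(xy)$, $\tau(xyz)$ and $\tau(\varepsilon xyz)$ on $D$, respectively. A contraction of them factors in the same way.

Its first factor is an $SO_3$-invariant multilinear form $P$. To compute the second, use the dual bases $(b_1,b_2)=(1,\varepsilon)$ and $(b^1,b^2)=(\varepsilon,1)$. They satisfy
$$\sum_i\tau(xb_i)\tau(b^iy)=\tau(xy),\qquad\sum_ib_ib^i=2\varepsilon.$$
The first identity merges two vertices along an edge, and the second removes a loop. A connected contraction with $m$ inputs therefore has second factor $\tau(\eta x_1\cdots x_m)$ for some $\eta\in D$.

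The whole component equals $\tau(\eta P(B_1,\dots,B_m))$, where $P$ is extended $D$-multilinearly. By (F1), $P$ is a polynomial in dot and triple products. By (5), the component is a combination of forms of type 1. The statement about polynomials follows by polarization. ∎

*Proof of Corollary 1.* The displayed expression is equivariant. Conversely, $\langle f(B_1,\dots,B_n),B_0\rangle$ is an invariant polynomial that is linear in $B_0$. By Theorem 1, it is a combination of products of generators in which $B_0$ occurs exactly once. Rewrite the factor containing $B_0$ as a Klein form, using (3) or the definition of $\rho$. The formula follows because the Klein form is nondegenerate. ∎

*Proof of Lemma 1.* The translations form the unipotent radical of the stabilizer of the line $\mathbb Ce_0$. By (F3), their fixed vectors in $S_\lambda V$ form the $SL_3$-module $S_{(\lambda_2,\lambda_3,\lambda_4)}\mathbb C^3$. Now (F2) gives the dimension of the $H$-fixed subspace.

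Modulo $(1,1,1,1)$, an admissible $\lambda$ is the sum of $c$ copies of $(1,0,0,0)$ and some copies of $(2,2,0,0)$ and $(2,2,2,0)$. The three corresponding modules have the following nonzero $H$-fixed vectors:

- $e_0\in V$;
- the projection of $q\otimes q$ to $S_{(2,2)}V^*\cong S_{(2,2)}V$, which is given by the $2\times2$ minors of $q$;
- $q\in\operatorname{Sym}^2V^*\cong S_{(2,2,2)}V$.

The appropriate Cartan product of these vectors is $H$-fixed, is nonzero by (F4), and has the required form. ∎

## C Proof of Theorem 2

The plan is to shorten any invariant form that has a point or plane argument by merging two of its arguments. The process ends at forms on twists, which Theorem 1 describes. Any determinant that appears there is absorbed by a point or plane.

In this section the arguments of forms have grade 1, 2 or 3. For a multilinear form $F$, define its *$i$-th dual map* $F^i$ by
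$$\langle F^i((x_j)_{j\ne i}),x_i\rangle=F(x_1,\dots,x_r).$$
Call $F$ *good* if all its dual maps are projective networks. Constants are good, and a good form is itself a scalar-valued projective network.

Good forms are closed under linear combinations and under products in disjoint arguments. They are also closed under substituting a dual map $K^j$ of a good form $K$ into an argument. To see this, use
$$F(K^j(y),x_2,\dots,x_r)=\pm K\big(y;F^1(x_2,\dots,x_r)\big),$$
where $F^1$ occupies the $j$-th argument of $K$. The left side gives the dual maps at the $x$ arguments, and the right side gives those at the $y$ arguments.

By (2), (3), and the associativity and graded commutativity of $\wedge$ and $\vee$, the following forms are good:
$$\langle x,y\rangle,\quad\langle e_0,p\rangle,\quad q(a,a'),\quad\langle a\wedge a',B\rangle,\quad\langle p\vee p',B\rangle,\quad\kappa,\quad\phi,\quad\psi.$$
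In particular, forms of type 1 in Theorem 1 are good. Goodness is preserved by substituting any of
$$e_0,\quad aI,\quad a\wedge a',\quad a\wedge B,\quad p\vee p',\quad p\vee B.\tag{6}$$

We need two lemmas. For the first, let $\dim E=4$ and $T=E\otimes N_2\otimes\dots\otimes N_\ell$, where $N_j=S_{\mu_j}E$ and $\mu_j$ is a rectangle with $m_j\ge1$ columns and $h_j\in\{1,2,3\}$ rows. By (F5), $E\otimes N_j$ has two summands, since a box can be added to the first row or in a new row. Let $\pi_j$ be the projection on the second summand, acting on factors $1$ and $j$ of $T$.

**Lemma 2 (Merging).** The $GL(E)$-equivariant operator $\sum_j(m_j+h_j)\pi_j$ is invertible on every isotypic component $T_\nu$ with $\nu_1=\nu_2$.

**Lemma 3 (Absorption).** The forms
$$\langle a,p\rangle\,\Delta(B_1,\dots,B_6),\qquad\Delta(B_1,\dots,B_5,a\wedge a'),\qquad\Delta(B_1,\dots,B_5,p\vee p')$$
are good.

*Proof of Theorem 2.* We first prove the following claim.

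**Claim.** Every $H$-invariant multilinear form with an argument of odd grade is good.

Let $d_z=\operatorname{diag}(z^3,z^{-1},z^{-1},z^{-1})\in SL_4$. It sends $e_0$ to $z^3e_0$ and $q$ to $z^2q$. A form written as in (4) satisfies $d_z\cdot F=z^wF$, and we call $w=3c+2k\ge0$ its *weight*. The pure components of a form of weight $w$ also have weight $w$. It is enough to prove the claim for pure forms, and we use induction on $r+w$.

*Case 1: $F$ has a plane argument, or $c>0$.* Then $\widehat F$ has an argument of type $V$, possibly auxiliary. Put it first and take $E=V^*$. As $SL_4$-modules, the duals of the possible argument types
$$V,\quad\Lambda^2V,\quad\Lambda^3V,\quad\operatorname{Sym}^2V^*$$
are the modules $S_\mu E$ with $\mu=(1),(1,1),(1,1,1),(2,2,2)$. Since $\widehat F$ is invariant, it lies in a component $T_\nu$ with four equal rows. Lemma 2 gives an invariant form $\widehat K$ with
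$$\widehat F=\sum_j(m_j+h_j)\pi_j\widehat K.$$

Each $\pi_j\widehat K$ is invariant. It depends on arguments $1$ and $j$ only through
$$a\wedge a',\qquad a\wedge B,\qquad\langle a,p\rangle,\qquad\text{or}\qquad q(a,\cdot),$$
according to the type of argument $j$. By (2), the last of these corresponds to the point $\pm aI$.

Now insert the auxiliary values $e_0$ and $q$. If both merged arguments are auxiliary, the term vanishes, since $e_0\wedge e_0=0$ and $q(e_0,\cdot)=0$. Otherwise the term is an $H$-invariant form $F'$ evaluated on the merged value and the remaining inputs. A scalar merged value appears instead as a factor multiplying $F'$.

If both merged arguments are inputs, then $F'$ has fewer arguments than $F$ and the same weight. If one is auxiliary, then $F'$ has at most $r$ arguments and weight $w-3$ or $w-2$. In both situations $r+w$ decreases.

*Case 2: $F$ has no plane argument and $c=0$.* Then $F$ has a point argument. Put it first and take $E=(\Lambda^3V)^*\cong V$. The other factors of the space of forms are $V$ and $\Lambda^2V$. Since $c=0$, the form $F$ itself lies in a component $T_\nu$ with $\nu_1=\nu_2$.

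Lemma 2 gives $F=\sum_j(m_j+h_j)\pi_jK$. The inverse operator is $SL_4$-equivariant, so $K$ is $H$-invariant of weight $w$. Each term depends on arguments $1$ and $j$ only through $p\vee p'$ or $p\vee B$. It therefore comes from an $H$-invariant form $F'$ with $r-1$ arguments and weight $w$.

*Completing the induction.* In either case, suppose first that $F'$ has an odd argument. Then $F'$ is good by induction, and the corresponding term of $F$ is good by the closure properties.

Otherwise $F'$ is a form on twists. The merged value then has even grade, so it is $\langle a,p\rangle$, $a\wedge a'$ or $p\vee p'$, where a plane may be $e_0$. Apply Theorem 1 to $F'$. Terms of type 1 remain good. For a term of type 2 there are three possibilities.

- The merged value is the scalar $\langle a,p\rangle$. Apply the first form of Lemma 3.
- The merged value is an argument of $\Delta$. Apply the second or third form of Lemma 3.
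- The merged value is an argument of a Klein form. Rewrite that factor using
$$\langle a\wedge a',B\rangle=\pm\langle a,a'\wedge B\rangle\quad\text{or}\quad\langle p\vee p',B\rangle=\pm\langle p'\vee B,p\rangle.$$
Then apply the first form of Lemma 3 with a substitution from (6).

This proves the claim.

*Existence.* By Appendix A, we may assume that $f$ is multilinear between fixed grades. Inputs of grade 0 or 4 contribute scalar factors $s_i$ or $s_i'$, which are projective networks, so we may remove them. If the output has grade 0 or 4, then $f$ is an invariant form times $1$ or $I$. Otherwise $f$ is a dual map of an invariant form.

If this form has an odd argument, the claim shows that $f$ is a projective network. If not, apply Theorem 1. Terms of type 1 give projective networks. Terms of type 2 give products of Klein forms with $\Delta$, $\Delta I$, $\rho$ or $\Delta\cdot B$. The last is also determinantal, by Cramer's rule:
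$$\Delta(B_1,\dots,B_6)\,B=\sum_{i=1}^6(-1)^{6-i}\langle B,B_i\rangle\,\rho\big((B_j)_{j\ne i}\big).$$
To verify this identity, pair both sides with each $B_j$ when $B_1,\dots,B_6$ form a basis, and extend by continuity.

*Uniqueness.* Suppose that $f$ is both determinantal and a projective network. In the network, replace $e_0$ by $z^3e_0$, and replace the geometric product by the Clifford product of $z^2q$. The resulting map $f^{(z)}$ depends polynomially on $z$ and equals $d_z\circ f\circ d_z^{-1}$ for $z\ne0$.

Determinantal maps are $SL_4$-equivariant. Hence $f^{(z)}=f$ for $z\ne0$, and so also for $z=0$. Thus $f$ is computed from $1$ and $I$ using only linear combinations, grade projections, wedges and joins.

On even multivectors, these operations involve only scalar arithmetic, linear combinations of twists, and the Klein form. They therefore commute with any reflection $g$ of the Klein form, acting on the grade 2 parts. So $f(gx)=gf(x)$ for even inputs $x$. A determinantal map satisfies $f(gx)=-gf(x)$ and depends only on the even parts of its inputs. Hence $f=0$. ∎

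*Proof of Corollary 2.* The maps $\Delta$ and $\rho$ are alternating, so there are no nonzero determinantal maps when $n\le4$. This gives item 1. In the existence proof, only components whose inputs and output all have even grade contribute to $f_1$. This gives item 2. For item 3, apply item 2 to $\langle e_0,x_1\rangle f$, which agrees with $f$ on the stated set. ∎

*Proof of Lemma 2.* Let $\Omega_j$ be the operator of (F5) on factors $1$ and $j$. The two boxes that can be added to $\mu_j$ have contents $m_j$ and $-h_j$. Hence $\Omega_j=m_j-(m_j+h_j)\pi_j$.

The sum $\Omega=\sum_j\Omega_j$ is the operator of (F5) for $E\otimes(N_2\otimes\dots\otimes N_\ell)$. Its eigenvalues on $T_\nu$ are therefore contents $\nu_i-i$ of removable boxes of $\nu$. Since $\nu_1=\nu_2$, no box in the first row is removable, so these eigenvalues are at most $\nu_1-2$.

Put $M=\sum_jm_j$. The first coordinate of every weight of $T$ is at most $M+1$, so $\nu_1\le M+1$. Every eigenvalue of
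$$M-\Omega=\sum_j(m_j+h_j)\pi_j$$
on $T_\nu$ is thus at least $1$. ∎

*Proof of Lemma 3.* Define $\gamma(B)$ on $V\oplus\Lambda^3V$ by $\gamma(B)a=B\wedge a$ and $\gamma(B)p=B\vee p$.

The map $B\mapsto\gamma(B)^2|_V$ is quadratic and $SL_4$-equivariant. By (F6), the only common summand of $\operatorname{Sym}^2\mathfrak t$ and $\operatorname{End}V$ is the trivial one. Hence $\gamma(B)^2|_V=c_0\langle B,B\rangle\,\mathrm{id}$ for a constant $c_0$. For $B=e_{01}+e_{23}$ both halves of $\gamma(B)$ are invertible, so $c_0\ne0$. Conjugating by $\gamma(B)$ for generic $B$ gives the same identity on $\Lambda^3V$. It follows that the operators associated with an orthogonal basis of $\mathfrak t$ are invertible and anticommute.

Set
$$A_m(B_1,\dots,B_m)=\sum_{\sigma\in S_m}\operatorname{sgn}(\sigma)\,\gamma(B_{\sigma(1)})\cdots\gamma(B_{\sigma(m)}).$$
On distinct members of an orthogonal basis, $A_m$ is $m!$ times an invertible operator.

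The map $A_6$ is alternating and equivariant. By Schur's lemma, $A_6|_V=c_1\Delta\cdot\mathrm{id}$, and $c_1\ne0$.

The map $A_5$ factors through the isomorphism $\rho:\Lambda^5\mathfrak t\to\mathfrak t$. The module $\mathfrak t$ occurs exactly once in $\operatorname{Hom}(V,\Lambda^3V)\cong V^*\otimes V^*$, and exactly once in its dual. So on each of $V$ and $\Lambda^3V$, the operator $A_5$ is a nonzero constant multiple of $\gamma(\rho)$.

Up to nonzero constants, the three forms in the lemma are therefore
$$\langle A_6a,p\rangle,\qquad\langle A_5a,a'\rangle,\qquad\langle A_5p,p'\rangle.$$
Each is a sum of forms obtained from the pairing by substitutions from (6), so each is good. ∎

## D Proof of Theorem 3

We treat $u$ as one more vector input, which reduces the theorem to a statement about the orthogonal group.

**Lemma 4.** Every $O(W)$-equivariant polynomial map from scalars, vectors and bivectors to $\mathrm{Cl}(W)$ is a conformal network that does not use the constant $u$.

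*Proof of Theorem 3.* Suppose first that all inputs have grade at most 2 and that $f$ is $G$-equivariant. Regard $f$ as a vector in the complexified space $\mathcal M$ of polynomial maps of degree at most $\deg f$.

The group $G$ is Zariski dense in the stabilizer of $u$ in $O(W_{\mathbb C})$. Hence $gu\mapsto g\cdot f$ is a well-defined regular map on the complex orbit of $u$. By Witt's theorem, this orbit is the null cone with its vertex removed. For $N\ge3$ the cone is normal and its vertex has codimension at least two. The map therefore extends to the cone, and then to a polynomial map $\Phi:W_{\mathbb C}\to\mathcal M$.

Average $\Phi$ over a Zariski-dense compact subgroup of $O(W_{\mathbb C})$. This is Weyl's unitary trick, in the form used by Gregory et al. (2026). The average is equivariant and has the same values on the orbit. Taking real parts, we obtain an $O(W)$-equivariant polynomial $(y,x)\mapsto\Phi(y)(x)$ with $\Phi(u)=f$. Lemma 4 shows that $f$ is a conformal network.

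Next let $f$ be $G^+$-equivariant, still with inputs of grade at most 2. Split it into its even and odd parts under a reflection in $G$. A reflection sends $J$ to $-J$, so $f=f_++Jf_-$, where both $f_\pm$ are $G$-equivariant. Multiplication by $J$ also converts an input of grade $k\ge N-2$ into one of grade $N-k\le2$, invertibly and $G^+$-equivariantly. This proves item 2.

Finally, let $f$ be $G$-equivariant with any of the permitted grades. By item 2, it is a network that may use $J$. We have
$$J^2=\pm1,\qquad x_{(k)}J=\pm Jx_{(k)},\qquad (Jx)_{(k)}=Jx_{(N-k)}.$$
Induction over the operations of the network gives $f=f'+Jf''$, where $f'$ and $f''$ are conformal networks. The map $Jf''=f-f'$ is both odd and even under a reflection in $G$, so it vanishes. This proves item 1. ∎

*Proof of Lemma 4.* Identify a bivector $B$ with the skew-adjoint operator $\widehat By=\tfrac12(By-yB)$ on $W$. Then
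$$
\operatorname{tr}(\widehat B\widehat C)=2(BC)_{(0)},\qquad
[\widehat B,\widehat C]=\tfrac12(BC-CB)^{\wedge},\qquad
\widehat B^3=\tfrac12\big(3(B^2)_{(0)}B-(B^3)_{(2)}\big)^{\wedge},\tag{7}
$$
where $(\cdot)^\wedge$ denotes the associated operator.

The second identity is the Jacobi identity. For the others, take positive definite signature and write $B=\sum_ib_iE_i$, where the $E_i$ are unit bivectors of mutually orthogonal planes. With $s=\sum_ib_i^2$, we get
$$(B^2)_{(0)}=-s,\quad\operatorname{tr}\widehat B^2=-2s,\quad(B^3)_{(2)}=2\sum_ib_i^3E_i-3sB,\quad\widehat B^3=-\sum_ib_i^3\widehat E_i.$$
These give the third identity and, after polarization, the first. Both are polynomial identities, so complexification extends them to every signature.

For a word $w=\widehat B_1\cdots\widehat B_m$, let $\operatorname{sk}(w)=w-w^*$, where $w^*$ is the adjoint. We show by induction on $m$ that a network computes the bivector corresponding to $\operatorname{sk}(w)$. This is clear for $m\le1$.

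Exchanging two adjacent letters changes $w$ by a word of length $m-1$ in which one letter is a commutator. By (7) and induction, we may therefore replace $w$ by its symmetrization. The symmetrization is a linear combination of powers $\widehat B^m$, where $B$ is a sum of letters. For even $m$, we have $\operatorname{sk}(\widehat B^m)=0$. For odd $m\ge3$, the power $\widehat B^m$ is a word of length $m-2$ in $\widehat B^3$ and $\widehat B$. By (7), this completes the induction.

Networks also compute traces of words, because
$$\operatorname{tr}(\widehat Bw)=\tfrac12\operatorname{tr}\big(\widehat B\operatorname{sk}(w)\big).$$
For vector inputs $y,y'$, they compute $wy$ by repeated commutators, and hence the inner product of $wy$ with $y'$.

Every equivariant tensor polynomial for $O(W)$ is a linear combination of contractions of its inputs with copies of the metric (Gregory et al., 2026, Theorem 2, together with Goodman and Wallach, 2009, Theorem 5.3.3). Here each input has at most two indices, so a contraction is a disjoint union of cycles and paths. Its components have four possible forms:

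- a cycle gives a trace $\operatorname{tr}w$;
- a path between two vector inputs gives an inner product of $wy$ with $y'$;
- a path from a vector input to an output index gives $wy$;
- a path between two output indices gives $w$.

Antisymmetrizing the output produces a multiple of the wedge product of the vectors $wy$ and the bivectors $\operatorname{sk}(w)$, multiplied by the scalar components. Each factor is a network, and the wedge product is a grade projection of the geometric product. ∎
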